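\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the tight error bound for approximating convex bodies
by Benson type algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Run with tolerance $\eps$ on a suitable multiobjective convex program, the
primal and the dual Benson type algorithm approximate a convex body in $\R^q$
from outside and from inside. L\"ohne, Zhao and Shao proved that the Hausdorff
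error is at most $\eps\sqrt{q^2+q-1}$ and that this is tight for both
algorithms. We deduce both bounds from one explicit choice of weights in a
weighted sum, with no use of geometric duality. Both tightness statements
follow from a single simplex on which neither algorithm makes a cut.

\medskip\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 52A27
\end{abstract}

\section{Introduction}

Let $X\subseteq\R^n$ be a convex body (a compact convex set with interior
points) described by finitely many convex inequalities, and let
$G\in\R^{q\times n}$ have rank $q$. The \emph{approximate convex projection
problem} asks for a polyhedron close to
\begin{equation}
Y:=\{Gx\mid x\in X\}. \tag{CPP}\label{CPP}
\end{equation}
Following \cite{LW,SZC}, one treats it by means of the multiobjective convex
program
\begin{equation}
\min\ \Gamma(x):=QGx\quad\text{s.t.}\quad x\in X,
\qquad\text{where}\quad Qy:=\begin{pmatrix}y\\-e^Ty\end{pmatrix}.
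\tag{MOCP}\label{MOCP}
\end{equation}
Here $e=(1,\dots,1)^T$, and vectors are ordered componentwise. For a tolerance
$\eps>0$, the primal and the dual Benson type algorithm \cite{Benson,LRU}
return polyhedra $\P_{outer}$ and $\P_{inner}$ approximating the upper image
$\Gamma[X]+\R^{q+1}_+$. Intersecting them with the hyperplane
$\{p\in\R^{q+1}\mid e^Tp=0\}$ and deleting the last coordinate gives
\[
Y_{outer}:=\{y\in\R^q\mid Qy\in\P_{outer}\},\qquad
Y_{inner}:=\{y\in\R^q\mid Qy\in\P_{inner}\}.
\]

The main result of L\"ohne, Zhao and Shao \cite[Theorems 8 and 14, Examples 9
and 15]{LZS} says that $Y_{inner}\subseteq Y\subseteq Y_{outer}$, that both
sets are within Hausdorff distance $\eps\kappa$ of $Y$, where
\[
\kappa:=\sqrt{q^2+q-1},
\]
and that this error can occur, for $q\ge2$ in the primal and for $q\ge1$ in the
dual algorithm. We give a short proof of all these assertions.

The proof in \cite{LZS} first controls the error for the upper image and then
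transfers it to $Y$. In the dual case it passes from the lower image of the
dual problem to the upper image, and it locates the vertices of $\P_{inner}$ by
the geometric duality theorem \cite{Heyde}. Tightness is shown with two
different bodies, and the primal example requires computing a cut and the
vertices it creates. We go from the stopping criteria to $Y$ directly. Each
criterion bounds the error in every weighted sum of the objectives by $\eps$,
and one weight, given by a formula, turns this into a bound on the distance
(Lemma~\ref{lem}). No estimate for the upper or lower image and no
correspondence between their faces is needed. The saving is greatest for the
dual bound and for tightness, since the primal bound already has an elementary
proof in \cite{LZS}.

Several ingredients come from earlier work. Lemma~\ref{lem} is a polar form of
the norm estimate in \cite{LZS}: the vectors $-\eps a^i$ below are the vertices
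of the polytope used there. Our test body is, up to translation and scaling, a
piece of the simplex in \cite[Example 15]{LZS}, and the idea of letting the
dual algorithm stop at the centroid of that simplex is taken from that example.
Independently of \cite{LZS}, Kov\'a\v{c}ov\'a and Rudloff \cite{KR} found sharp
factors, for all $p$-norms, relating approximate solutions of \eqref{CPP} and
\eqref{MOCP}. They take such solutions as given, whereas we start from the
stopping criteria. We borrow their notation $Q$. Comparing convex sets through
their support functions is classical \cite[Section 1.8]{Schneider}. For the
transfer of errors between upper and lower images, see \cite{ATU,LRU}; in
\cite{ATU}, dual points are written as pairs of a weight and a value, as they
are here.

Section~\ref{sec:pre} contains the lemma and the test body. They are applied to
the primal algorithm in Section~\ref{sec:primal} and to the dual algorithm in
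Section~\ref{sec:dual}. Section~\ref{sec:con} sums up.

\section{Preliminaries}\label{sec:pre}

We write $e^i$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm and
$\dist(y,M)$ for the distance from a point to a set. Nonempty sets
$M\subseteq N$ have Hausdorff distance $d_H(M,N)=\sup_{y\in N}\dist(y,M)$. The
set of \emph{weights} is
\[
W:=\{w\in\R^{q+1}\mid w\ge0,\ e^Tw=1\}.
\]
The algorithms solve the following scalar problems, for $w\in W$ and
$v\in\R^{q+1}$:
\begin{align}
&\min\ w^T\Gamma(x)\quad\text{s.t.}\quad x\in X, \tag{P$_1(w)$}\label{P1}\\
&\min\ z\quad\text{s.t.}\quad x\in X,\ z\in\R,\ \Gamma(x)\le v+ze.
\tag{P$_2(v)$}\label{P2}
\end{align}
We use the basic fact of linear programming (see, e.g.,
\cite[Corollary 32.3.4]{Rock}):
\begin{itemize}
\item[(LP)] If a nonempty polyhedron contains no line, every affine function
that is bounded below on it attains its minimum at a vertex.
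\end{itemize}

The constant $\kappa$ enters through the following vectors of $\R^q$:
\[
a^i:=(q+1)e^i-e\quad(i=1,\dots,q),\qquad a^{q+1}:=-e.
\]
Their sum is $0$. We have $\|a^i\|=\kappa$ for $i\le q$, and
$\|a^{q+1}\|=\sqrt q\le\kappa$.

\begin{lemma}\label{lem}
Let $C\subseteq\R^q$ be nonempty, compact and convex, let $y\in\R^q$ and
$\delta\ge0$. If
\[
\min_{c\in C}w^TQc\le w^TQy+\delta\qquad\text{for all }w\in W,
\]
then $\dist(y,C)\le\delta\kappa$.
\end{lemma}

\begin{proof}
We may assume $y\notin C$. Let $u$ be the unit vector pointing from $y$ to its
nearest point in $C$. By convexity, $u^T(c-y)\ge\dist(y,C)$ for all $c\in C$.
Put
\[
w_i:=\frac1{q+1}\left(1+\frac{u^Ta^i}{\kappa}\right),\qquad i=1,\dots,q+1.
\]
Then $w\ge0$ by the Cauchy--Schwarz inequality, and $e^Tw=1$ because the $a^i$
sum to $0$. Moreover, $(Q^Tw)_i=w_i-w_{q+1}=u_i/\kappa$ for $i\le q$. Hence
\[
\dist(y,C)\le\min_{c\in C}u^T(c-y)=\kappa\min_{c\in C}w^TQ(c-y)
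\le\delta\kappa.\qedhere
\]
\end{proof}

Tightness will be shown for the instance
\begin{equation}\label{test}
G=I,\qquad X=Y=\conv\{0,\eps a^2,\dots,\eps a^{q+1}\},
\end{equation}
drawn in Figure~\ref{fig}. This is a $q$-dimensional simplex, since
$a^2,\dots,a^{q+1}$ have the same span as $e^2,\dots,e^q,e$. For each
$i=1,\dots,q+1$, the vector $Qa^i$ has the entry $q$ in position $i$ and $-1$
elsewhere. Thus, in this instance,
\begin{equation}\label{low}
Qy\ge-\eps e\qquad\text{for all }y\in Y.
\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
\filldraw[thick,fill=black!15] (0,0)--(-1,2)--(-1,-1)--cycle;
\draw[thick,dashed] (-1,-1)--(2,-1)--(-1,2);
\draw[thick,dotted] (0,0)--(2,-1);
\fill (0,0) circle (2pt) node[above right] {$0$};
\node[right] at (2,-1) {$\eps a^1$};
\node[left] at (-1,2) {$\eps a^2$};
\node[left] at (-1,-1) {$\eps a^3$};
\node at (-0.62,0.2) {$Y$};
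\node at (1.15,0.65) {$Y_{outer}$};
\end{tikzpicture}
\caption{Instance \eqref{test} for $q=2$. The primal algorithm returns the
large triangle, and the dual algorithm returns the point $0$.}
\label{fig}
\end{figure}

\section{Error bound for the primal algorithm}\label{sec:primal}

Algorithm~\ref{alg:p} is the primal method of \cite{LRU} in the form analyzed
in \cite{LZS}. In both algorithms we omit the list of vertices already checked,
which only avoids repeating a test. As in \cite{LZS}, the theorems concern the
output of an arbitrary terminating run.

\begin{algorithm}[ht]
\caption{Primal Benson type algorithm}\label{alg:p}
$\ell_i\leftarrow\min_{x\in X}\Gamma_i(x)$ for $i=1,\dots,q+1$\;
$\P_{outer}\leftarrow\{\ell\}+\R^{q+1}_+$\;
\While{\eqref{P2} has optimal value $>\eps$ for some vertex $v$ of
$\P_{outer}$}{
take an optimal Lagrange multiplier $w\in W$ of the constraint
$\Gamma(x)\le v+ze$\;
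$\P_{outer}\leftarrow\P_{outer}\cap
\{p\mid w^Tp\ge\min_{x\in X}w^T\Gamma(x)\}$\;
}
\Return $\P_{outer}$\;
\end{algorithm}

\begin{theorem}[\cite{LZS}]\label{thm:p}
For every instance of \eqref{CPP} and every $\eps>0$, the output of
Algorithm~\ref{alg:p} satisfies $Y\subseteq Y_{outer}$ and
\[
d_H(Y,Y_{outer})\le\eps\sqrt{q^2+q-1}.
\]
\end{theorem}

\begin{proof}
All inequalities defining $\P_{outer}$ hold on $\Gamma[X]=Q[Y]$, so
$Y\subseteq Y_{outer}$. Let $y\in Y_{outer}$ and $w\in W$. Since
$Qy\in\P_{outer}\subseteq\{\ell\}+\R^{q+1}_+$, (LP) gives a vertex $v$ of
$\P_{outer}$ with $w^Tv\le w^TQy$. By the stopping criterion, $Qc\le v+\eps e$
for some $c\in Y$. Thus $w^TQc\le w^TQy+\eps$, and Lemma~\ref{lem} yields
$\dist(y,Y)\le\eps\kappa$.
\end{proof}

Equality occurs for every $q\ge2$ and every $\eps>0$.

\begin{example}
Take instance \eqref{test} with $q\ge2$. The $j$-th inequality in \eqref{low}
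is an equality at $\eps a^i$ for any $i\in\{2,\dots,q+1\}\setminus\{j\}$, so
$\ell=-\eps e$. As $(x,z)=(0,\eps)$ is feasible for $(\mathrm P_2(\ell))$, the
algorithm stops without a cut. Hence
\[
Y_{outer}=\{y\mid Qy\ge-\eps e\}\ni\eps a^1.
\]
We have $(a^1)^Ta^i=-(q+2)$ for $2\le i\le q$ and $(a^1)^Ta^{q+1}=-1$. So every
$y\in Y$ satisfies $(a^1)^Ty\le0$, and therefore
$\|\eps a^1-y\|\ge\|\eps a^1\|=\eps\kappa$. Thus $d_H(Y,Y_{outer})=\eps\kappa$.
\end{example}

The case $q=1$ has to be excluded, because there $Qy\ge\ell$ already describes
the interval $Y$.

\section{Error bound for the dual algorithm}\label{sec:dual}

The dual method cuts down a polyhedron of pairs $(w,\beta)\in W\times\R$. In
\cite{LZS} such a pair is stored as $(w_1,\dots,w_q,\beta)$. Restoring
$w_{q+1}=1-w_1-\dots-w_q$ is an affine change of coordinates, so it preserves
vertices. The coupling function of \cite{LZS} then becomes $w^Tp-\beta$, and
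the method takes the form of Algorithm~\ref{alg:d}.

\begin{algorithm}[ht]
\caption{Dual Benson type algorithm}\label{alg:d}
choose $\bar w\in W$ with $\bar w>0$, and an optimal solution $\bar x$ of
$(\mathrm P_1(\bar w))$\;
$\D_{outer}\leftarrow\{(w,\beta)\in W\times\R\mid\beta\le w^T\Gamma(\bar x)\}$\;
\While{$(\mathrm P_1(w'))$ has optimal value $<\beta'-\eps$ for some vertex
$(w',\beta')$ of $\D_{outer}$}{
take an optimal solution $x$ of $(\mathrm P_1(w'))$\;
$\D_{outer}\leftarrow\D_{outer}\cap\{(w,\beta)\mid\beta\le w^T\Gamma(x)\}$\;
}
\Return $\P_{inner}:=\{p\mid \beta\le w^Tp
\text{ for all }(w,\beta)\in\D_{outer}\}$\;
\end{algorithm}

\begin{theorem}[\cite{LZS}]\label{thm:d}
For every instance of \eqref{CPP} and every $\eps>0$, the output of
Algorithm~\ref{alg:d} satisfies $Y_{inner}\subseteq Y$ and
\[
d_H(Y_{inner},Y)\le\eps\sqrt{q^2+q-1}.
\]
\end{theorem}

\begin{proof}
Let $C\subseteq Y$ be the convex hull of $G\bar x$ and the finitely many points
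$Gx$ for which a cut was made, and put $\mu(w):=\min_{c\in C}w^TQc$. By
construction,
\begin{align*}
\D_{outer}&=\{(w,\beta)\in W\times\R\mid\beta\le\mu(w)\},\\
Y_{inner}&=\{y\mid\mu(w)\le w^TQy\text{ for all }w\in W\}.
\end{align*}
Hence $C\subseteq Y_{inner}$, and Lemma~\ref{lem} with $\delta=0$ gives
$Y_{inner}=C\subseteq Y$.

Let $y\in Y$. The optimal value of \eqref{P1} is at most $w^TQy$, so the
stopping criterion gives $w^TQy-\beta\ge-\eps$ at every vertex $(w,\beta)$ of
$\D_{outer}$. On $\D_{outer}$, the weight $w$ is bounded and $\beta$ is bounded
above. Thus (LP) applies and extends the inequality to all of $\D_{outer}$. In
particular, $\mu(w)\le w^TQy+\eps$ for all $w\in W$, and Lemma~\ref{lem} yields
$\dist(y,C)\le\eps\kappa$.
\end{proof}

The same body as before gives equality, now for every $q\ge1$ and every
$\eps>0$.

\begin{example}
Take instance \eqref{test} and $\bar w=\frac1{2q+1}(1,2,\dots,2)^T$. Then
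$\bar w^TQy=-y_1/(2q+1)$. Every nonzero vertex of $Y$ has $y_1=-\eps$, so
$\bar x=0$ is the only optimal solution of $(\mathrm P_1(\bar w))$, and the
algorithm starts with $\D_{outer}=W\times(-\infty,0]$. By \eqref{low}, every
problem \eqref{P1} has optimal value at least $-\eps$, so no cut is made. Hence
$\P_{inner}=\R^{q+1}_+$ and $Y_{inner}=\{y\mid Qy\ge0\}=\{0\}$. Since
$\eps a^2\in Y$ and $\|a^2\|=\kappa$ (also for $q=1$), we get
$d_H(Y_{inner},Y)=\eps\kappa$.
\end{example}

\section{Conclusion}\label{sec:con}

The two algorithms have the same error bound for the same reason. On
termination, every weighted sum of the objectives has been minimized to within
$\eps$, and these weighted sums include all linear functions on $\R^q$ of norm
$1/\sqrt{q^2+q-1}$. For $q\ge2$, both algorithms attain the resulting bound
$\eps\sqrt{q^2+q-1}$ with their initial approximation of one and the same
simplex.

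\end{document}
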